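\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\title{Keeping Something Back: Constructive Ambiguity and the Fed Put with Staggered Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a central bank remove the Fed put by words alone? We take the uniform-quadratic model of Bonomi and Uppal and let its $N$ investors fix public, irreversible positions at different dates, with public announcements in between. For large $N$, it suffices that about $\log_2\log_2 N$ investors move late. A bank that can commit to its opening statement then has an equilibrium with no put and a welfare loss of order $N^{-3}\log\log N$, against $N^{-2}$ under full transparency. No calendar or public disclosure policy improves on this rate or its leading constant. With no commitment at all, the best equilibrium loss falls from order $N^{-1}$ to exactly order $N^{-2}$, and is asymptotically at most three quarters of the loss under committed transparency. Ambiguity also carries a risk. If all investors move one at a time, it can sustain a put that survives perfect competition. We find the exact limiting range of puts when the opening statement is nearly transparent.
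\end{abstract}
\newpage

\section{Introduction}
\begin{quote}
\textit{If I seem unduly clear to you, you must have misunderstood what I said.}\footnote{A widely reported remark of Alan Greenspan, 1987.}
\end{quote}

A central bank that cushions financial markets gives investors a reason to need cushioning. This worry surrounds the ``Fed put'' documented by \citet{CVJ}, and constructive ambiguity is an old proposed answer to it. Yet a bank that dislikes market surprises, as in \citet{SS}, has an obvious reason to say all it knows. Should it ever keep something back?

\citet{BU} provide a model in which to ask. Each of $N$ large investors knows that the bank will lean toward her position, and exposes herself to rate hikes in order to discourage them. Rates end up too low. The bank then wants to overstate its intentions, so its guidance becomes coarse, as in \citet{CS} and \citet{Stein}. Within a single policy cycle, ambiguity has no value in their model. The put is the same whatever the bank says, and the best it could do is commit to full transparency. The remedies they find are more competition, a banker who cares less about markets, and an infinitely repeated relationship.

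These conclusions depend on all investors moving at once. We keep the payoffs, the single meeting and the bank's discretion over the rate. We only let investors fix their positions, publicly and irreversibly, at different dates, and let the bank speak between those dates. An investor who has moved now wants the bank to stay silent. News would move the later investors, the bank would follow them, and her own position would become riskier. Withheld information is therefore a threat, and full transparency gives that threat away.

First, we find how much the threat is worth to a bank that can commit to a disclosure policy. As $N$ grows, the smallest equilibrium welfare loss over all calendars and public disclosure policies is asymptotic to
\[
\frac{\alpha^3\beta^2}{2N^3}\,\log_2\log_2 N ,
\]
where $\alpha$ is the weight on market stability and $\beta$ is investors' taste for low rates. Transparency loses order $N^{-2}$. The optimal rate is reached with no put, by withholding a vanishing amount of information and letting about $\log_2\log_2N$ investors move late.

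Second, we remove all commitment. With simultaneous positions, cheap talk loses order $N^{-1}$. With the same few late movers, and $N$ large, there is a cheap-talk equilibrium with no put whose loss is asymptotically three quarters of that under committed transparency. A bank that can promise nothing may thus do better than one bound to tell the whole truth. No calendar takes cheap talk below order $N^{-2}$.

Third, we show that ambiguity can undo the benefit of competition. If all investors move one at a time, an arbitrarily small secret lets them sustain a put that does not vanish as $N\to\infty$. For nearly transparent opening statements we determine all limiting puts. When $\alpha\le 3/4$ they fill the interval from $0$ to $2\beta\,((1-\alpha)^{-1/2}-1)^2$.

Existing arguments for central bank opacity work differently. They rest on the value of surprise stimulus \citep{CM}, on overreaction to public signals \citep{MS}, or on randomizing a rescue \citep{Freixas}. Here information is socially valuable and the rate is always optimal ex post. \citet{FT} obtain collective moral hazard among small banks from strategic complementarities. In our model the competitive outcome is unique under full transparency, and the secret is what creates the other equilibria.

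Our method has two main antecedents. The use of disclosure as a punishment appears in \citet{BS}, and \citet{KSU} use promised off-path information to steer a coordination game. The idea that a tiny terminal incentive can be amplified backward in a smooth game is due to \citet{CG} and \citet{Conlon}; see also \citet{BK} and \citet{KK}. We obtain the terminal incentive from credible speech, with each investor acting only once, and we prove matching limits on what amplification can achieve. In the cheap-talk literature, \citet{GHPS} show that with a uniform state and a single decision, even a mediator leaves a loss linear in the bias. Here that means order $N^{-1}$. \citet{GSTW} use pools of distant types and history-dependent speech to obtain full revelation when one receiver decides repeatedly. We also pool distant types, but in order to preserve a secret that is never told on the equilibrium path.

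\section{Setting}

Payoffs and shocks follow \citet{BU}. The rate that would stabilize the economy is $\omega=\theta+\omega_2$. The central bank (CB) privately learns $\theta\sim U[-\phi,\phi]$ at the start of the policy cycle. The independent shock $\omega_2$ has mean zero and variance $\sigma_2^2$, and arrives after all positions are taken. Investor $i\in\{1,\dots,N\}$ takes a position $x_i\in\mathbb R$, and the CB finally sets the rate $r$. Investor $i$'s payoff and the CB's loss, which is also the social loss, are
\[
u_i=-\tfrac12(x_i-r)^2-\beta r,\qquad
L_{CB}=\frac{1-\alpha}{2}(r-\omega)^2+\frac{\alpha}{2N}\sum_i(r-x_i)^2 .
\]
The parameters $\alpha\in(0,1)$ and $\beta,\phi>0$ are held fixed whenever $N\to\infty$.

\subsection{Calendars and Equilibrium}

\begin{assumption}[Staggered Positions]\label{ass}
A calendar divides the investors into rounds. The CB sends a public message before each round. Investors in a round choose their positions simultaneously. Positions are publicly observed and cannot be revised.
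\end{assumption}

Assumption \ref{ass} is maintained throughout. The calendar with one round is the original model. We call the first message the \emph{opening statement}, and we number rounds backward, so that round 1 is the last.

The CB never commits to its rate, so $r=(1-\alpha)\omega+\alpha\bar x$, where $\bar x$ is the average position. A \emph{disclosure policy} specifies a possibly random message as a function of $\theta$ and the public history. A \emph{committed equilibrium} consists of a disclosure policy, investors' strategies and public beliefs such that, after every public history, investors act optimally, positions leave beliefs unchanged, and the next message updates beliefs by Bayes' rule where possible. It is a \emph{cheap-talk equilibrium} if the disclosure policy is also optimal for the CB, for every $\theta$ and after every history. Strategies are measurable, and investors may use any mixed position with finite variance.

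We evaluate an equilibrium by its \emph{put} and by its \emph{loss} relative to the first best:
\[
\Pi=\E[\omega-r],\qquad \cL=\E[L_{CB}]-\tfrac12\alpha(1-\alpha)\sigma_2^2 .
\]
Write $a=\alpha/N$, and let $R=(1-\alpha)\theta+a\sum_i x_i$ be the rate net of the late shock. If $\Sigma$ denotes the cross-sectional variance of positions, then
\begin{equation}\label{loss}
2\cL=\E\Big[(1-\alpha)(R-\theta)^2+a\sum_i(R-x_i)^2\Big]
=\E\big[\alpha(1-\alpha)(\bar x-\theta)^2+\alpha\Sigma\big].
\end{equation}
An investor's \emph{gap} is the expectation of $R-x_i$. It measures her deliberate exposure to a rate hike.

\subsection{The Transparent Benchmark}

With one round, \citet{BU} show that every investor shades her forecast of $\theta$ by
\[
b=\frac{\alpha\beta}{(1-\alpha)(N-\alpha)} .
\]
The put is then $\alpha b$, and commitment to full transparency gives the loss
\[
\cL^{tr}=\tfrac12\alpha(1-\alpha)b^2 .
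\]
Under cheap talk, a partition with $P$ cells leaves residual variance $\phi^2/(3P^2)+b^2(P^2-1)/3$ \citep{CS}. This is at least $(2\phi b-b^2)/3$, so the loss is at least $\alpha(1-\alpha)\phi b/3$, which is of order $N^{-1}$.

Staggering positions does not help by itself.

\begin{proposition}[Benchmark]\label{bench}
Take any calendar. If the opening statement reveals $\theta$, or if the CB is always silent after it, then every committed equilibrium has $\Pi\ge\alpha b$ and $\cL\ge\cL^{tr}$.
\end{proposition}

All proofs are in the appendix. An early mover pulls the rate toward her position both directly and through those who follow her. She therefore has more influence than in the original model, and takes a larger gap.

\section{Secrets as Leverage}

Before the last round, the CB faces a cheap-talk game with bias $b$. Say that a public belief \emph{contains a secret of size $\nu>0$} if the states can be split into a low and a high event, with conditional means $\mu_L<\mu_H$, such that two conditions hold. The low event lies weakly below $(\mu_L+\mu_H)/2-b$ and the high event weakly above it. The conditional mean has variance $\nu$. The first condition makes the CB willing to say which event occurred.

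Two examples will recur. A belief on two points at least $2b$ apart contains a secret whose size is its variance. A uniform belief on an interval of length $w>4b$ contains a secret of size $w^2/16-b^2$, obtained by cutting the interval $2b$ below its midpoint.

Both silence and telling the secret are equilibria before the last round. The CB can therefore choose between them according to how earlier investors behaved.

\begin{proposition}[Constructive Ambiguity]\label{finite}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] If $\phi\ge2b$, every calendar with at least two rounds has a committed equilibrium with strictly lower loss than full transparency on that calendar.
\item[(ii)] If $\phi\ge 6b/(\sqrt\alpha\,(1-\alpha))$, some calendar with two rounds has a cheap-talk equilibrium with $\Pi=0$ and $\cL\le 21b^2/(1-\alpha)$.
\end{enumerate}
\end{proposition}

Part (i) compares orders of magnitude. A secret of size $\nu$ costs society an amount proportional to $\nu$, and creates a threat proportional to $\nu$. An investor near her optimum loses only the square of the distance she is moved. The threat therefore buys a reduction in exposure of order $\sqrt\nu$, which outweighs its cost when $\nu$ is small.

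In part (ii), early investors are made to offset the exposure of late ones. The market is then unbiased, and the CB has no reason to exaggerate in its opening statement. The bound on the loss no longer grows with the amount of private information $\phi$.

\section{Large Markets}

\subsection{Commitment}

Let $J=\lceil\log_2\log_2N\rceil+5$. In the \emph{short-tail calendar}, $N-J$ investors move together, and the other $J$ then move one at a time.

\begin{proposition}[The Value of Ambiguity]\label{commit}
Let $\cL_N^{*}$ be the infimum of $\cL$ over all calendars and all committed equilibria. As $N\to\infty$,
\[
\cL_N^{*}=(1+o(1))\,\frac{\alpha^3\beta^2}{2N^3}\,\log_2\log_2N .
\]
This rate and constant are attained on the short-tail calendar, by equilibria with $\Pi=0$ in which commitment is needed only for the opening statement.
\end{proposition}

The CB announces $\theta$ correctly except with probability $N^{-3}$. The remaining secret can move the next-to-last investor only slightly. Her movement changes the expected rate, however, and every earlier investor cares about that to first order. It can thus reward a larger movement by her predecessor. In suitable units, each step takes a square root. After about $\log_2\log_2N$ steps, the available reward exceeds one investor's gain from using her influence. The same reward serves all first-round investors at once, so they can all be disciplined.

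The lower bound shows that this process cannot be shortened. Unless the CB withholds a costly amount of information, roughly the last $\log_2\log_2N$ investors remain almost undisciplined on any calendar. Each adds about $\alpha^3\beta^2/(2N^3)$ to the loss.

\subsection{Cheap Talk}

\begin{proposition}[Cheap Talk Beats Transparency]\label{cheap}
Let $\cL_N^{ct}$ be the infimum of $\cL$ over all calendars and all cheap-talk equilibria. There is $\kappa>0$, depending only on $\alpha$, such that for large $N$
\[
\kappa\,\cL^{tr}\le\cL_N^{ct}\le\big(\tfrac34+o(1)\big)\cL^{tr}.
\]
The upper bound is attained on the short-tail calendar, by pure-strategy equilibria with $\Pi=0$.
\end{proposition}

The opening statement places $\theta$ in a cell of width about $3b$, and the market's average position is held at the center of that cell. A uniform belief on so narrow a cell contains no secret. The CB creates one by saying more: it names a subset of the cell made of two well-separated parts. The market's average position does not respond to this extra detail, so the CB is willing to provide it.

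The lower bound reflects a cost that commitment avoids. Any secret requires states at least $2b$ apart to remain pooled. Without commitment, the CB accepts such pooling only if no available message would place the market much more accurately.

\subsection{Collusion in a Competitive Market}

The mechanism that disciplines investors can also reward them for taking more exposure. For $z\ge1$, define
\[
\cJ(z)=\begin{cases}
\big[\,0,\ 2(\sqrt z-1)^2\,\big] & \text{if } z\le4,\\[2pt]
\big[-(z/4-1)^2,\ (z/4+1)^2-2\,\big] & \text{if } z\ge4 .
\end{cases}
\]
Call a sequence of equilibria \emph{nearly transparent} if the expected posterior variance of $\theta$ after the opening statement tends to zero.

\begin{proposition}[The Put Survives Competition]\label{folk}
Suppose investors move one at a time, let $N\to\infty$, and set $\Lambda=1/(1-\alpha)$.
\begin{enumerate}
\item[(i)] Every point of $\beta\cJ(\Lambda)$ is the limiting put of a sequence of cheap-talk equilibria. It is also the limiting put of a nearly transparent sequence of committed equilibria.
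\item[(ii)] Along any nearly transparent sequence of committed equilibria, the distance from $\Pi$ to $\beta\cJ(\Lambda)$ tends to zero.
\end{enumerate}
\end{proposition}

Under exact transparency the put vanishes at rate $1/N$, so the equilibrium set is discontinuous there. For small $\alpha$, the largest limiting put is about half the put $\alpha^2\beta/(1-\alpha)^2$ that a monopolist extracts in the original model. Each investor takes a large exposure because those who follow would otherwise abandon theirs.

The threshold $\alpha=3/4$ marks a change in the available punishments. Below it, the worst that can happen to a deviator in the limit is to lose the put. Above it, the range of continuation rates exceeds $2\beta$. A large unexpected cut can then hurt her more than the low rate helps, and this threat can sustain rates that are too high.

\section{Discussion}

Information that a central bank has not yet released gives it a hold over investors who have already committed themselves. For large $N$, the best equilibria use that hold to remove the put within one policy cycle, with no change in the bank's mandate. How many investors move late also matters for the other equilibria. When everyone moves separately, proposition \ref{folk} shows that large puts can arise. On the short-tail calendar, after the opening statements of propositions \ref{commit} and \ref{cheap}, every continuation equilibrium has $|\Pi|\le(\log N)^{O(1)}/N$ (see the remark after lemma \ref{stab}).

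The results have limits. We treat the calendar as given or designed, and investors do not choose their dates. The constructions require exact observation of individual positions, and the welfare results concern the best equilibrium. Private messages are not covered. Propositions \ref{commit}--\ref{folk} are asymptotic, so proposition \ref{finite} is the one that applies to a small group of banks. Finally, proposition \ref{cheap} determines the order of the best cheap-talk loss but not its leading constant.

\newpage
\appendix
\section{Appendix: Proofs}

\paragraph{Notation}
Dividing all shocks, positions and rates by $\beta$, we may set $\beta=1$. An investor then minimizes her \emph{cost} $\E(R-x_i)^2+2\E R$. Constants written $C$ depend only on $\alpha$.

Round $k$ has $n_k$ investors. With $N_0=0$, put
\[
N_k=n_1+\dots+n_k,\qquad \lambda_k=\frac1{1-aN_k},\qquad
\eta_k=a\lambda_{k-1},\qquad \gamma_k=\frac{\eta_k}{1-\eta_k}=\frac{a}{1-a(N_{k-1}+1)} .
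\]
Then $a\le(1-\alpha)b=\gamma_1\le\gamma_k\le a/(1-\alpha)\le b$. If $n_k=1$, then $\gamma_k=a\lambda_k$ and $1+\gamma_k=\lambda_k/\lambda_{k-1}$.

A public history $h$ is at \emph{level $k$} if $k$ rounds remain, whether or not the next message has been sent. The \emph{start} of a round comes after its message. Let $\mu$ and $v$ be the mean and variance of the belief at $h$, and let $S$ be the sum of past positions. Define
\[
\rho(h)=\lambda_k\big((1-\alpha)\mu+aS\big),\qquad d=R-\rho(h).
\]
If $G$ is the sum of the remaining investors' gaps, evaluated at $h$, the definition of $R$ gives
\begin{equation}\label{gaps}
\E[d\mid h]=-a\lambda_kG .
\end{equation}
Each profile of gaps thus corresponds to exactly one profile of deterministic positions. \emph{Static play} from $h$ is the profile with gap $\gamma_j$ in every round $j\le k$. Its value of $\E d$ is $d_k^0=-a\lambda_k\sum_{j\le k}n_j\gamma_j$.

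We use two consequences of \eqref{loss}. If positions are determined by the opening statement, then, with $v$, the gaps $g_i$ and their sum $G$ evaluated after that statement,
\begin{equation}\label{quietloss}
2\cL=\E\Big[\alpha(1-\alpha)v+\frac{a^2G^2}{1-\alpha}+a\sum_ig_i^2\Big].
\end{equation}
If $\hat x$ is the average of at least $N/2$ of the positions, and $\kappa_0=\alpha(1-\alpha)/2$, then
\begin{equation}\label{half}
(1-\alpha)(R-\theta)^2+a\sum_i(R-x_i)^2\ge(1-\alpha)(R-\theta)^2+\frac\alpha2(R-\hat x)^2\ge\kappa_0(\theta-\hat x)^2 .
\end{equation}

The first lemma limits how far play can depart from static play.

\begin{lemma}\label{stab}
There is $C\ge1$ with the following property. Define the increasing concave functions
\[
F_0(v)=v,\qquad F_k=C\big(F_{k-1}+n_ka\sqrt{F_{k-1}}\big).
\]
In every committed equilibrium:
\begin{enumerate}
\item[(a)] at every level-$k$ history, $\Delta:=|\E(d-d_k^0)|+\E(d-d_k^0)^2\le F_k(v)$;
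\item[(b)] at the start of round $k$, each mover's gap is within $C\sqrt{F_{k-1}(v)}$ of $\gamma_k$;
\item[(c)] if static play follows every profile of round-$k$ positions, then round $k$ is static too.
\end{enumerate}
\end{lemma}

\paragraph{Proof of lemma \ref{stab}}
At level 0 we have $d=(1-\alpha)(\theta-\mu)$, so (a) holds. Suppose (a) holds at level $k-1$, and consider the start of round $k$. Drop the index from $n,\eta,\gamma$ and write $F=F_{k-1}(v)$.

Let $\xi_i$ be mover $i$'s position minus her static position, and let $h'$ be the history after the round. Since $\rho(h')$ has slope $\eta$ in each position,
\[
d-d_k^0=\eta\sum_l\xi_l+f,\qquad\text{where } f=R-\rho(h')-d_{k-1}^0 .
\]
Positions do not change beliefs. Hence $|\E f|+\E f^2\le F$ conditional on any profile. Put
\[
T_i=\sum_{l\ne i}\xi_l,\qquad \zeta_i=(1-\eta)\xi_i-\eta\E T_i,\qquad Z_i=\eta(T_i-\E T_i).
\]
Then $R-x_i=\gamma+Z_i-\zeta_i+f$. Because $\gamma(1-\eta)=\eta$, the cost of choosing $\zeta_i$ equals a constant plus
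\begin{equation}\label{cost1}
\zeta_i^2+2\E[(Z_i-\zeta_i)f]+\E f^2+2(1+\gamma)\E f .
\end{equation}
Comparing an optimal choice with $\zeta_i=0$ gives
\[
\zeta_i^2\le2\big(|\zeta_i|+2\|Z_i\|_2\big)\sqrt F+4(1+\gamma)F .
\]
Let $U=\max_i\|\zeta_i\|_2$, which is finite. The movers randomize independently, so $\|Z_i\|_2^2\le n\gamma^2U^2\le CU^2$. Therefore $U^2\le C(U\sqrt F+F)$, and so $U\le C\sqrt F$.

Mover $i$'s gap is $\gamma-\E\zeta_i+\E f$, and $|\E f|\le\sqrt F$. This proves (b). Next,
\[
\sum_i\E\zeta_i=(1-n\eta)\sum_i\E\xi_i,\qquad 1-n\eta=\lambda_{k-1}/\lambda_k\ge1-\alpha .
\]
So $\eta\sum_l\xi_l$ has mean at most $Cna\sqrt F$ in absolute value, and variance at most $CF$. As $na\le1$, we get $\Delta\le C(F+na\sqrt F)$ at the start of the round.

Now step back to before the message, with primes denoting values after it. We have $d=d'+\lambda_k(1-\alpha)(\mu'-\mu)$. The last term has mean zero and second moment at most $v$, so $\Delta\le2\E\Delta'+2v$. Use Jensen's inequality, $\E v'\le v$ and $v\le F_{k-1}(v)$. This gives (a) after enlarging $C$ by a fixed factor.

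In case (c), $f=(1-\alpha)(\theta-\mu)$ is independent of the profile. Then \eqref{cost1} forces $\zeta_i=0$ for every $i$, which implies $\xi_i=0$. \hfill$\square$

\paragraph{Remark}
On the short-tail calendar, $F_j+a^2\le2C(F_{j-1}+a^2)$ for $j\le J$. If $v=O(N^{-2})$ after the opening statement, it follows that $F_{J+1}(v)\le(\log N)^{O(1)}/N$. Since $d_{J+1}^0=O(1/N)$, this gives the bound on $|\Pi|$ stated in the Discussion.

\paragraph{Proof of proposition \ref{bench}}
In both cases the belief stays fixed after the opening statement, whatever investors do. By lemma \ref{stab}(c) and backward induction, play is static. After the opening statement $\rho=\mu$, so $\Pi=-\E d$. By \eqref{gaps}, $\Pi\ge aN\gamma_1/(1-\alpha)=\alpha b$. Since $\Pi=\alpha\E(\theta-\bar x)$, equation \eqref{loss} gives $2\cL\ge\alpha(1-\alpha)b^2$. \hfill$\square$

\begin{lemma}\label{bias}
Suppose the message before round $k$ induces a posterior mean $\mu'$ and is followed by static play. In state $\theta$, the CB's loss is a positive multiple of $(\mu'-\theta-b_k)^2$ plus a term independent of $\mu'$. Here $b_k$ does not depend on the history, and $b_k\ge b_1=b$.
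\end{lemma}

\paragraph{Proof of lemma \ref{bias}}
Each remaining position has slope $\lambda_k(1-\alpha)$ in $\mu'$. The integrand in \eqref{loss} has derivative $-2a(R-x_i)$ in $x_i$. In round $j$, $R-x_i=\gamma_j+(1-\alpha)(\theta-\mu')$. The derivative in $\mu'$ is therefore
\[
2aN_k\lambda_k(1-\alpha)^2(\mu'-\theta-b_k),\qquad\text{where } b_k=\frac{\sum_{j\le k}n_j\gamma_j}{(1-\alpha)N_k}.
\]
The claim follows from $\gamma_j\ge\gamma_1=(1-\alpha)b$. \hfill$\square$

\medskip
For an investor in round $k$, hold the others' positions fixed and put $y=x_i-\rho(h')$, where $h'$ is the history after the round. This is an invertible affine change of variable, and $\rho(h')$ equals a constant plus $\gamma_ky$. With $d'=R-\rho(h')$, her cost is a constant plus
\begin{equation}\label{cost}
\E(d'-y)^2+2\E d'+2\gamma_ky .
\end{equation}
If she is alone in her round, then $\rho(h')=\rho(h)+\gamma_ky$, so $d=d'+\gamma_ky$.

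Fix a belief. A continuation is \emph{quiet} if it is a cheap-talk equilibrium of the remaining game in which, while investors conform, positions are deterministic and messages are uninformative and ignored. All quiet continuations have $\Var R=(1-\alpha)^2v$. A number $m$ is \emph{available at level $k$} if, after any past positions, some quiet continuation has $\E d=m$.

\begin{lemma}\label{enforce}
\begin{enumerate}
\item[(a)] If the belief contains a secret of size at least $\nu$, put $\tau=(1-\alpha)\sqrt{(\lambda_1^2-1)\nu}$. Any round-2 gaps with $|g_i-\gamma_2|\le\tau$, followed by static play, arise in a quiet continuation.
\item[(b)] Let $m$ and $p$ be available at level $k-1$. Any round-$k$ gaps with
\[
(g_i-\gamma_k)^2\le2(1+\gamma_k)(p-m),
\]
followed by the continuation $m$, arise in a quiet continuation. If $n_k=1$, this makes $(1+\gamma_k)m-\gamma_kg$ available at level $k$.
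\end{enumerate}
\end{lemma}

\paragraph{Proof of lemma \ref{enforce}}
With $m=\E d'$ and gap $g=m-y$, expression \eqref{cost} equals
\begin{equation}\label{cost3}
(g-\gamma_k)^2+2(1+\gamma_k)m-\gamma_k^2+\Var R .
\end{equation}
For (a), the CB is silent before round 2. Before round 1, it tells the secret if and only if someone deviated in round 2. Telling is optimal by lemma \ref{bias} and the definition of a secret. Any type outside the support sends its preferred message, and unused messages are treated like the low one. Telling leaves $m$ unchanged. Since $R=(1-\alpha)(\theta-\mu')+\lambda_1(1-\alpha)\mu'$ plus a constant, it raises $\Var R$ by at least $\tau^2$. By \eqref{cost3}, no deviation pays.

For (b), follow any deviation with the continuation $p$, and compare costs using \eqref{cost3}. The last statement follows from $d=d'+\gamma_ky$. \hfill$\square$

\medskip
The \emph{paired opening with error $\varepsilon$} pairs each $\theta\in[-\phi,0)$ with $\theta+\phi$. It announces the true state with probability $1-\varepsilon$ and its partner otherwise. If $\phi\ge2b$, each posterior contains a secret of size $\nu=v=\varepsilon(1-\varepsilon)\phi^2$.

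\paragraph{Proof of proposition \ref{finite}}
(i) Use the paired opening. Give round 2 the gap $\gamma_2-\tau$, by lemma \ref{enforce}(a). Give each earlier round its static gap, by lemma \ref{enforce}(b) with $p=m$. Under transparency, all gaps are static and positive. Relative to that outcome, \eqref{quietloss} falls by a positive multiple of $\tau$ and rises by $O(\tau^2+\nu)$. As $\tau$ is proportional to $\sqrt\nu$, the loss falls for small $\varepsilon$.

(ii) Take $n_1=\lfloor N/2\rfloor$ and $n_2=N-n_1$. Let $w_0=11b/(\sqrt\alpha(1-\alpha))$, so that $w_0\le2\phi$. Divide $[-\phi,\phi]$ into equal cells of width $w\in[w_0,2w_0)$, and let the opening statement name the cell. Each posterior contains a secret of size
\[
\nu=\frac{w^2}{16}-b^2\ge\frac{6b^2}{\alpha(1-\alpha)^2}.
\]
Since $\lambda_1^2-1\ge2an_1\ge2\alpha/3$, we have $\tau\ge2b\ge\gamma_1+\gamma_2$. Lemma \ref{enforce}(a) therefore enforces the round-2 gap $-n_1\gamma_1/n_2$.

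Gaps now sum to zero. So $\bar x$ is the center of the announced cell, and $\Sigma$ is the same for all cells. By \eqref{loss}, each type prefers its own cell. Treat unused opening messages like some used one. Then $\Pi=0$, and \eqref{quietloss} gives
\[
2\cL\le\alpha(1-\alpha)\frac{w_0^2}{3}+\alpha\gamma_1^2\le\frac{41b^2}{1-\alpha}. \tag*{$\square$}
\]

\begin{lemma}\label{amplify}
Let $N$ be large. Suppose the belief contains a secret of size at least $N^{-4}$, and the last $k\ge2$ rounds have one investor each. Compute $\tau$ with $\nu=N^{-4}$, and define
\[
D_2=a\tau,\qquad D_j=(1+\gamma_j)D_{j-1}+\gamma_j\sqrt{2D_{j-1}} .
\]
\begin{enumerate}
\item[(a)] Every point of $[d_k^0-D_k,\,d_k^0]$ is available at level $k$, through a continuation in which $g_j\ge\gamma_j$ for all $j\le k$.
\item[(b)] If $k\ge J$, then $D_k\ge(5+2(k-J))a^2$.
\item[(c)] On the short-tail calendar, there are late gaps $g_j\ge\gamma_j$, not depending on the belief, with $\sum_{j\le J}(g_j-\gamma_j)\le5a$. Any first-round gaps within $3a$ of $\gamma_{J+1}$, followed by these late gaps, arise in a quiet continuation.
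\end{enumerate}
\end{lemma}

\paragraph{Proof of lemma \ref{amplify}}
(a) The case $k=2$ is lemma \ref{enforce}(a). For the inductive step, let $s\in[0,D_{k-1}]$. Apply lemma \ref{enforce}(b) with $p=d_{k-1}^0$, $m=p-s$ and $g=\gamma_k+\sqrt{2s}$. This makes $d_k^0-(1+\gamma_k)s-\gamma_k\sqrt{2s}$ available. These values cover the interval as $s$ varies.

(b) The numbers $e_j=D_j/(2a^2)$ satisfy $e_j\ge e_{j-1}+\sqrt{e_{j-1}}$. For large $N$,
\[
e_2\ge\frac{(1-\alpha)N^{-2}}{\sqrt{2a}}\ge N^{-2}.
\]
Taking $\lceil\log_2\log_2N\rceil$ square roots gives $e_{J-3}\ge1/4$. The next three terms are at least $0.75$, $1.6$ and $2.8$. Each later step adds at least 1.

(c) Use $m=d_J^0-5a^2$ and $p=d_J^0$ in lemma \ref{enforce}(b), noting that $(3a)^2\le10a^2$. By \eqref{gaps}, the late gaps satisfy $a\lambda_J\sum_{j\le J}(g_j-\gamma_j)=5a^2$. \hfill$\square$

\paragraph{Proof of proposition \ref{commit}}
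\emph{Upper bound.} Use the short-tail calendar and the paired opening with error $N^{-3}$. For large $N$, lemma \ref{amplify}(c) applies. The late gaps have sum $G_J=O(Ja)$, and their squares sum to $Ja^2+O(a^2)$. Give each first-round investor the gap $-G_J/(N-J)=o(a)$. This is within $3a$ of $\gamma_{J+1}=a(1+o(1))$. Gaps then sum to zero, so $\Pi=0$. By \eqref{quietloss}, $2\cL=Ja^3+O(N^{-3})$.

\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and let $M=\lfloor(1-\varepsilon)\log_2\log_2N\rfloor$. Take any calendar and committed equilibrium. We may assume $\cL\le a^3\log N$. Let $k$ be the least index with $N_k\ge M$. Then $k\le M$, and $n_j<M$ for $j<k$.

Let $\bar v$ be the expected posterior variance at the start of round $k$. More than $N/2$ positions are taken in or before that round. Given the history at its start, they are independent of $\theta$. So \eqref{half} gives $\kappa_0\bar v\le2\cL$, and hence $\bar v\le a^2N^{-1/2}$ for large $N$.

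Put $\varphi_j=F_j(\bar v)/a^2$. For $1\le j<k$, we have $\varphi_j\le2CM\sqrt{\varphi_{j-1}}$ whenever $\varphi_{j-1}\le1$. By induction, for $j<k$,
\[
\varphi_j\le(2CM)^2N^{-2^{-j-1}}\le(2CM)^2\,2^{-(\log_2N)^{\varepsilon}} .
\]
The right side tends to zero, which also justifies the condition $\varphi_{j-1}\le1$.

The expected posterior variance at the start of each round $j\le k$ is at most $\bar v$. By lemma \ref{stab}(b) and Jensen's inequality, every investor in these rounds has
\[
\E(R-x_i)\ge\gamma_j-C\sqrt{F_{j-1}(\bar v)}\ge a(1-o(1)),
\]
uniformly over calendars and equilibria. There are at least $M$ such investors. So \eqref{loss} gives $2\cL\ge Ma^3(1-o(1))$. Let $\varepsilon\to0$. \hfill$\square$

\paragraph{Proof of proposition \ref{cheap}: upper bound}
Let $\varepsilon=b/N$. Divide $[-\phi,\phi]$ into $\lfloor2\phi/(3b+3\varepsilon)\rfloor$ equal cells. Their width satisfies $w\ge3b+3\varepsilon$ and $w=3b(1+o(1))$. Identify a cell with $[0,w)$, and put $t=w-2b-\varepsilon$. Let $\pi$ be the increasing affine bijection from $(\varepsilon,t)$ to $(w-\varepsilon,w)$. The opening statement names the cell and whichever of the following sets contains $\theta$:
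\[
[0,\varepsilon]\cup[t,w-\varepsilon],\qquad\text{or}\qquad\{s,\pi(s)\}\ \text{ for some } s\in(\varepsilon,t).
\]
Unused messages are treated like some used one.

Each posterior contains a secret. The points of a pair are more than $2b$ apart, and the upper one has probability $\varepsilon/u$ with $u=t$. In the first set, the two parts have means $\varepsilon/2$ and $w-b-\varepsilon$. The required cutoff is then $(w-3b)/2-\varepsilon/4$, which lies in $[\varepsilon,t]$ for large $N$. In both cases the size of the secret is of order $b^2/N$, so it exceeds $N^{-4}$ and lemma \ref{amplify}(c) applies.

Consider an opening statement with posterior mean $\mu$, in a cell with center $x^c$. Use the late gaps of lemma \ref{amplify}(c). Choose a common first-round gap $\bar g$ so that the average of all gaps is $(1-\alpha)(\mu-x^c)$. This is equivalent to $\bar x=x^c$. Since $|\mu-x^c|\le w/2$, we have $|\bar g|\le(3/2+o(1))a$. Every late gap lies in $[a,(6+o(1))a]$, so for large $N$
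\[
\Sigma\le\Sigma^*:=64Ja^2/N .
\]
Now raise the gaps of $\lfloor(N-J)/2\rfloor$ first-round investors by a common amount, and lower as many others by the same amount, until $\Sigma=\Sigma^*$. The amount needed is $o(a)$, and $\bar x$ is unchanged. All first-round gaps remain within $(5/2+o(1))a$ of $\gamma_{J+1}$, so they are enforceable.

Later messages are ignored while investors conform. By \eqref{loss}, any opening message from the cell with center $x^c$ thus gives type $\theta$ the doubled loss
\[
\alpha(1-\alpha)(x^c-\theta)^2+\alpha\Sigma^* .
\]
The prescribed message is therefore optimal. Finally, $\Pi=\alpha\E(\theta-x^c)=0$, and
\[
2\cL=\alpha(1-\alpha)\frac{w^2}{12}+\alpha\Sigma^*=\big(\tfrac34+o(1)\big)\alpha(1-\alpha)b^2 . \tag*{$\square$}
\]

\paragraph{Proof of proposition \ref{cheap}: lower bound}
Fix a calendar and a cheap-talk equilibrium. Call a belief \emph{narrow} if its closed support has diameter less than $2b$. Put $\varepsilon=\kappa_0/500$, and suppose for contradiction that $2\cL\le\varepsilon^2b^2$.

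\emph{Step 1: play from a narrow belief is almost surely static.} We use induction on the level. At the start of a round with a narrow belief, every profile leads to a narrow belief at the next level. So lemma \ref{stab}(c) applies.

Before a message, almost every posterior has its support inside the current one, and so leads to static play. Any type can obtain that play by sending the message and then following its equilibrium path. Moreover, almost every message is optimal for almost every type in its posterior. It is thus optimal for some type weakly above its posterior mean. Suppose two such messages had means $\mu'<\mu''$. By lemma \ref{bias}, some $\theta\ge\mu'$ would satisfy $\theta+b_k\le(\mu'+\mu'')/2$. This gives $\mu''-\mu'\ge2b$, contradicting narrowness. So the mean is almost surely unchanged, and play is static.

\emph{Step 2: a supermartingale.} Let $W_h(t)$ be the least value of $\E[\alpha(1-\alpha)(\bar x-t)^2+\alpha\Sigma]$ that type $t$ can obtain from history $h$. Write $W_0$ for the initial history, so that $\E W_0(\theta)=2\cL$. The function $\sqrt{W_h}$ is an infimum of 1-Lipschitz functions, by Minkowski's inequality. On the equilibrium path it is therefore almost surely finite and 1-Lipschitz.

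For large $N$, cover $[-\phi,\phi]$ by adjacent closed intervals of a common length $\ell\in[\varepsilon b/2,\varepsilon b]$. Fix one of them, $I$. While the support of the belief meets $I$, let $t_h$ be its least point in $I$, and define
\[
X_h=\Big(\sqrt{W_h(t_h)}+\max I-t_h\Big)^2 .
\]
Once the support misses $I$, put $X_h=0$.

Suppose a message takes $h$ to $h'$. Almost surely the new support lies inside the old one, and $W_{h'}(t)=W_h(t)$ for posterior-almost every $t$. By continuity, this equality holds on the whole new support. If that support meets $I$, then
\[
\sqrt{W_{h'}(t_{h'})}=\sqrt{W_h(t_{h'})}\le\sqrt{W_h(t_h)}+t_{h'}-t_h .
\]
Hence $X_{h'}\le X_h$ in either case.

Suppose instead that a round of positions takes $h$ to $h'$. The support is unchanged, the positions are independent of $\theta$ given $h$, and $W_h(t)=\E W_{h'}(t)$. Since $W\mapsto(\sqrt W+c)^2$ is concave for $c\ge0$, we get $\E[X_{h'}\mid h,\theta]\le X_h$.

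So $X$ is a supermartingale conditional on $\theta$. By the Lipschitz property, $X_0\le2\overline W_I+8\ell^2$, where $\overline W_I$ is the average of $W_0$ over $I$.

\emph{Step 3: beliefs are usually narrow by the halfway point.} Let $h^*$ be the history at the end of the earliest round by which at least $N/2$ positions have been taken. Let $\hat x$ be the average of those positions, and let $B$ be the event $|\hat x-\theta|\le b/4$. By \eqref{half},
\[
W_{h^*}(t)\ge\kappa_0(t-\hat x)^2\ \text{ for all } t,\qquad \Pr(B^c)\le16\varepsilon^2/\kappa_0 .
\]
Suppose $\theta$ is at distance $s\ge b/2$ from $I$. If $B$ occurs and the support at $h^*$ meets $I$, then $X_{h^*}\ge\kappa_0s^2/4$. By Step 2, this has conditional probability at most $4X_0/(\kappa_0s^2)$. Integrate over such $\theta$, and sum over the $2\phi/\ell$ intervals. The probability that $B$ occurs and the support contains a point at distance at least $b$ from $\theta$ is then at most
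\[
\frac{16}{\kappa_0b\ell}\,\big(4\cL+8\ell^2\big)\le\frac{192\,\varepsilon}{\kappa_0}.
\]
By the choice of $\varepsilon$, the belief at $h^*$ is narrow with probability at least $1/2$.

This is also the belief at the start of the round that ends at $h^*$. That round and the later ones contain more than $N/2$ investors. When the belief is narrow, Step 1 gives each of them a gap of at least $(1-\alpha)b$. So \eqref{loss} yields
\[
2\cL\ge\frac{\alpha(1-\alpha)^2b^2}{4}>\varepsilon^2b^2 ,
\]
a contradiction. The bound holds with $\kappa=\varepsilon^2/(\alpha(1-\alpha))$. \hfill$\square$

\paragraph{Proof of proposition \ref{folk}(i)}
For cheap talk, use an uninformative opening statement. For near transparency, use the paired opening with error $N^{-3}$. In both cases lemma \ref{amplify} applies for large $N$, and a value $m$ available at level $N$ yields $\Pi=-m$.

Let $k_0=J+\lceil\sqrt N\rceil$. By lemma \ref{amplify}(b), $D_{k-1}\ge a^2\sqrt N$ for $k>k_0$. For these $k$ we have $D_k/D_{k-1}=1+O(N^{-1/4})$, and so
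\[
\sqrt{D_k}+\sqrt2=\big(\sqrt{D_{k-1}}+\sqrt2\big)\Big(1+\frac{\gamma_k}{2}\big(1+O(N^{-1/4})\big)\Big).
\]
Also $\lambda_{k_0}\to1$ and $\sum_{j\le k}\gamma_j=\ln\lambda_k+O(a)$. Hence, uniformly in $k$,
\[
D_k\ge2(\sqrt{\lambda_k}-1)^2-o(1).
\]
Since $d_k^0=O(a)$, this proves the claim when $\Lambda\le4$.

Let $\Lambda>4$. We can choose levels $k_1$ with $\lambda_{k_1}\to4$ at which an interval with center $-1+o(1)$ and radius $1+\gamma_N$ is available. Suppose $[q-\varrho,q+\varrho]$ is available at level $k-1$, with $\varrho\ge1+\gamma$ and $\gamma=\gamma_k$. Follow each deviation $y$ with the endpoint that is worse for the deviator. Omitting the common term $\Var R$, her cost \eqref{cost} is then
\[
(\varrho+|q+1-y|)^2+2(1+\gamma)y-1\ \ge\ \varrho^2+2(1+\gamma)q+1+2\gamma .
\]
For $s\in[-1,1]$, prescribe the gap $g=1+2\gamma-s\varrho$ and the continuation $m=q+s\varrho$. By \eqref{cost3}, conforming costs $s^2\varrho^2+2(1+\gamma)q+1+2\gamma$, so it is optimal. The values $(1+\gamma)m-\gamma g$ form an available interval at level $k$. Its center $q'$ and radius $\varrho'$ satisfy
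\[
q'-1=(1+\gamma)(q-1)-2\gamma^2,\qquad \varrho'=(1+2\gamma)\varrho .
\]
Iterate from $k_1$ to $N$. The center tends to $1-\Lambda/2$ and the radius to $\Lambda^2/16$. The limiting interval is $-\cJ(\Lambda)$. \hfill$\square$

\paragraph{Proof of proposition \ref{folk}(ii)}
Fix $\varepsilon,\delta\in(0,1)$, and put $z_k=(1+\varepsilon)\lambda_k$ and $\iota=\sqrt{a+\delta}$. In this proof, $A$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\varepsilon$. For a random variable $d$ with mean $m$, define
\[
\Phi_z(d)=\delta m^2+\begin{cases}
\max\{\E(d+1)^2,\ \E(d+\ell-1)^2\}-1 & \text{if } z\le4,\\
\E(d-q)^2-\varrho^2 & \text{if } z\ge4,
\end{cases}
\]
where $\ell=2(\sqrt z-1)^2$, $q=1-z/2$ and $\varrho=z^2/16$. The two formulas agree at $z=4$. If $\Phi_z(d)\le Y$ with $Y\ge0$, then $-m$ is within $Y/2$ of $\cJ(z)$. We bound $\Phi$ by backward induction.

\emph{Step 1: positions.} Suppose every position in round $k$ leads to a continuation with $\Phi_{z_{k-1}}(d')\le Y$, where $Y\ge0$. We claim that every optimal position satisfies
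\begin{equation}\label{step}
\Phi_{z_k}(d)\le(1+Aa)Y+Aa\iota .
\end{equation}
The exception is the single round, if there is one, with $z_{k-1}<4<z_k$. There the last term is $Aa$.

Write $\gamma=\gamma_k$. Recall that $d=d'+\gamma y$ and $z_k=(1+\gamma)z_{k-1}$. Every continuation has $\E(d')^2=O(1+Y)$. Comparing \eqref{cost} with its value at $y=0$ then gives $y^2=O(1+Y)$. Hence
\[
\Phi_{z_k}(d)\le Y+O(a(1+Y)).
\]
This settles the exceptional round and the case $Y\ge1$.

Now assume $Y\le1$ and $\Phi_{z_k}(d)>Y$. Then $y$ and the first two moments of $d$ are bounded. Passing from $d'$ to $d$, or from $z_{k-1}$ to $z_k$, changes each expression below by $O(a)$. It suffices to show that
\[
H:=\Phi_{z_k}(d)-\Phi_{z_{k-1}}(d')\le O(a(Y+\iota)).
\]

First let $z_k\le4$. The choice $y=0$ costs at most $Y$ in \eqref{cost}. So optimality implies
\begin{equation}\label{ic}
\E(d+1)^2-1+y(y-2m)\le Y+O(a).
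\end{equation}
The second entry in the maximum defining $\Phi$ exceeds the first by $(\ell-2)(2m+\ell)$, and $\ell\le2$. There are two cases.

If $m\ge-\ell/2$, the first entry attains the maximum. Then $\Phi_{z_k}(d)>Y$ and \eqref{ic} give $y(y-2m)\le O(\iota^2)$. The hypothesis on $d'$ gives $m\le Y/2+O(a)$. Together these imply $y\le Y+O(\iota)$. Since $m+1\ge0$,
\[
H\le2\gamma y(m+1)+O(a\iota^2)\le O(a(Y+\iota)).
\]

If $m<-\ell/2$, the second entry attains the maximum. The hypothesis on $d'$ gives $-m\le\ell+Y/2+O(a)$, and \eqref{ic} gives $(y-m)^2\le-2m+Y+O(a)$. Because $z\ge1+\varepsilon$, the number $\ell$ is bounded away from zero. Therefore
\[
-y\le\ell+\sqrt{2\ell}+O(Y+a).
\]
We have $z\,\ell'(z)=\ell+\sqrt{2\ell}$ and $m+\ell-1\le0$. It follows that
\[
H\le2\gamma(m+\ell-1)\big(y+\ell+\sqrt{2\ell}\big)+O(a\iota^2)\le O(a(Y+\iota)).
\]

Next let $z_{k-1}\ge4$, and put $n=m-q$ and $s=y-q$. Comparison with the choice $y=q+1$ gives
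\[
\E(d-q)^2-\varrho^2+(s-1)(s+1-2n)\le Y+O(a).
\]
As $\Phi_{z_k}(d)>Y$, we obtain $(s-1)(s+1-2n)\le O(\iota^2)$. So $s+1$ is within $O(\iota)$ of the segment between $2$ and $2n$. From one level to the next, up to $O(a^2)$, $q$ changes by $\gamma(q-1)$ and $\varrho^2$ by $4\gamma\varrho^2$. Thus
\[
H=2\gamma n(s+1)-4\gamma\varrho^2+O(a\iota^2)\le4\gamma\big(\max\{n,n^2\}-\varrho^2\big)+O(a\iota).
\]
Since $\varrho\ge1$ and $n^2\le\varrho^2+Y+O(a)$, this is at most $O(a(Y+\iota))$. Claim \eqref{step} follows.

\emph{Step 2: messages.} We can write $\Phi_z(d)=\E d^2+\psi(m)+\delta m^2$ with $\psi$ convex. Let primes now denote values after a message. Then $d=d'+\xi$, where $\xi=\lambda_k(1-\alpha)(\mu'-\mu)$ satisfies $\E\xi=0$ and $\E\xi^2\le v-\E v'$. We have $m=\E m'$ and
\[
2\E[\xi m']\le\delta\Var(m')+\E\xi^2/\delta .
\]
By Jensen's inequality,
\[
\Phi_z(d)\le\E\,\Phi_z(d')+\frac2\delta\,(v-\E v').
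\]
A bound $\Phi\le B+Kv$ with $K\ge2/\delta$ therefore passes from after a message to before it. The same argument with $\xi=0$ covers mixed positions.

\emph{Step 3: conclusion.} At level 0, $m=0$ and $\Phi_{z_0}(d)\le v\le2v/\delta$. Alternate Steps 1 and 2, using $(1+Aa)^N\le e^{A\alpha}$. Just after the opening statement, this gives
\[
\Phi_{z_N}(d)\le O(\iota+v/\delta).
\]
Average over opening statements. The distance from $\Pi=-\E m$ to $\cJ((1+\varepsilon)\Lambda)$ is then $O(\sqrt{a+\delta}+\E v/\delta)$. Let $N\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$. \hfill$\square$

\end{document}
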